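# How many pools have to blend? Almost basic flows for the acyclic pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic solution of a linear multi-commodity flow problem is simple, however large the network is. We ask whether anything similar holds for the generalized pooling problem, in which streams that meet in a pool must mix. We prove that it does in acyclic networks, up to a tolerance $\varepsilon$. Every feasible flow can be replaced by a flow with the same output volumes that changes each output quality by at most $\varepsilon$ times its range, exceeds no capacity by more than a factor $1+\varepsilon$, and blends in only $\tilde O((|J|+h)/\varepsilon^6)$ nodes. Here $J$ is the set of outputs and $h$ counts the capacities that the new flow nearly saturates. The hidden factor is polylogarithmic in the number of constraints and in the ratio of throughput to smallest capacity. If only outputs have capacities, the bound is independent of the numbers of inputs, pools and layers. In that case, for a fixed number of outputs, we obtain an approximation scheme with additive errors in quality and cost. It is polynomial for a fixed number of qualities and quasi-polynomial otherwise. We also show that $\Omega(|J|/\varepsilon^2)$ blending nodes can be necessary, and that no network-independent bound exists if there are directed cycles or if qualities and cost must be matched exactly.

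**Keywords** Pooling problem · Multi-commodity flow · Basic solution · Randomized rounding · Approximation scheme

## 1 Introduction

Boland, Kalinowski and Rigterink [4] describe a pooling flow by two families of commodities, which record where the material on an arc comes from and where it goes. Without the bilinear constraints, these formulations are linear programs. Written in path variables, such a program has an optimal solution with at most $|J|(|K|+1)+h$ paths, where $J$ is the set of outputs, $K$ is the set of qualities and $h$ is the number of saturated capacities. The size of the network plays no role.

This argument fails for the pooling problem itself. A few paths may be right for each output separately, but where they meet their contents mix, and everything downstream changes. It is therefore conceivable that a deep network can make certain products, even approximately, only through a very long sequence of blending operations. We ask how many pools really have to blend.

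The paper makes three contributions. (1) For acyclic networks we prove an approximate counterpart of the bound for basic solutions, in which the depth of the network does not appear (Theorem 5). (2) We deduce an additive approximation scheme for acyclic networks with a fixed number of outputs and capacities only at the outputs (Theorem 7). (3) We show that the linear dependence on $|J|$, a polynomial dependence on the tolerance, and acyclicity are all necessary (Section 5).

The proof rests on one observation. The effect of changing a pool's proportions is its output commodity flow multiplied by the difference between the qualities it receives. These effects turn out to be summable with exponent $3/2$, uniformly over all acyclic networks. The usual variance argument gives only exponent $2$, which is just too weak to control the removal of arbitrarily many pools.

## 2 Literature review

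**Formulations and complexity**

The pooling problem goes back to Haverly [13]. For networks with pool-to-pool arcs, input commodities were introduced in [1] and output commodities in [4], and stronger relaxations are studied in [8].

The complexity results known to us concern standard networks, which have one layer of pools. The problem is strongly NP-hard with one pool [2], and NP-hard with two inputs, two outputs and one quality [11]. With one pool and no bypass arcs, it is polynomial if the number of inputs, outputs or qualities is bounded [2, 5, 12]. The case of two inputs, two outputs and one quality has a pseudo-polynomial algorithm [12]. Dey and Gupte [7] give a $|J|$-approximation and a nearly matching hardness result. We know of no earlier depth-independent bound on the number of blending pools, and of no approximation scheme for networks of unbounded depth.

**Sparse solutions**

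For one output and no other capacities, our question is answered by the approximate Carathéodory theorem of Maurey [17], in the maximum norm version of Althöfer [3].

The closest work in method is that of Li and Schild [15]. They show that an undirected electrical network has a reweighted minor with $O(d\log d/\varepsilon^2)$ edges that approximately preserves energies on a given $d$-dimensional space of demands. We borrow their plan of repeatedly making an unbiased random change where it matters least. Their estimates use the symmetric Laplacian, and Section 4.2 supplies different ones for directed networks. One of these is a weighted form of the pairwise distance potential known from regular branching programs [6]. Giving special treatment to constraints once a random walk makes them tight is a familiar device in discrepancy theory [16].

Exact bounds of a related kind are known in other models: for encoding nodes in acyclic network coding [14], for elementary factors of embeddable $3\times3$ stochastic matrices [18], and for averaging operations on a fixed graph [19].

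## 3 Problem definition

Let $G=(V,A)$ be a directed graph whose nodes are divided into inputs $I$, pools $L$ and outputs $J$. No arc enters an input or leaves an output, no node is isolated, and every pool and output has an incoming arc. A *flow* is a vector $y\in\mathbb R_{\ge0}^A$ that is conserved at every pool. We write $y_v$ for the flow through node $v$, and call $(y_j)_{j\in J}$ the *output volumes*. The cost of $y$ is $c(y)=\sum_a c_ay_a$, where the $c_a$ may have either sign.

Input $i$ has a quality vector $\lambda_i$ indexed by a nonempty set $K$. We rescale each quality so that $\lambda_i\in[0,1]^K$. The quality vectors $p_v$ of a flow satisfy
$$p_i=\lambda_i\quad(i\in I),\qquad y_vp_v=\sum_{a=(u,v)\in A}y_ap_u\quad(v\in L\cup J).\tag{1}$$

Every node or arc $w$ has a capacity $C_w\in(0,\infty]$, which is finite for outputs. A flow is *$\varepsilon$-feasible* if $y_w\le(1+\varepsilon)C_w$ for all $w$, and
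$$\mu^{\min}_{jk}-\varepsilon\le p_{jk}\le\mu^{\max}_{jk}+\varepsilon\qquad\text{for all }k\in K\text{ and all }j\in J\text{ with }y_j>0.$$
It is *feasible* if this holds with $\varepsilon=0$. The pooling problem asks for a feasible flow of minimum cost.

An arc is *used* if it carries positive flow, and a node *blends* if at least two used arcs enter it. The *excess* of a flow is
$$\sigma(y)=\sum_{v\in L\cup J:\ y_v>0}\big(\text{number of used arcs entering }v\ -\ 1\big).$$
At most $\sigma(y)$ nodes blend. Table 1 lists the parameters of our bound, for a given flow $y$ and $\varepsilon,\delta\in(0,1/2]$.

Table 1: Parameters of the bound

| Symbol | Definition |
|---|---|
| $T$ | Throughput $\sum_{j\in J}y_j$ |
| $W$ | Set of inputs, pools and arcs $w$ with $C_w<T$ |
| $h(y')$ | Number of $w\in W$ with $y'_w\ge(1-\varepsilon)C_w$ |
| $M$ | $\lvert J\rvert\lvert K\rvert+\lvert W\rvert$ |
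| $\ell$ | $\ln(2M/\delta)$ |
| $\Lambda$ | $12\ln(2T/\min_{w\in W}C_w)$, or $1$ if $W=\emptyset$ |
| $R$ | $10^9\Lambda^4\ell^3/\varepsilon^6$ |

Note that $\ell,\Lambda\ge1$. In an acyclic network no node or arc carries more than $T$. Hence, as long as the output volumes stay fixed, only the capacities in $W$ need attention.

## 4 Almost basic flows

Throughout this section $G$ is acyclic. Section 4.1 parametrizes the flows, and Section 4.2 bounds their sensitivity to a single pool. The main theorem is proved in Section 4.3 and applied in Section 4.4.

### 4.1 Recipes

Subdivide every arc by a pool that takes over its capacity, and charge the arc's cost to one of the two halves. Then replace the incoming arcs of each node of in-degree greater than two by a binary in-tree of new pools, without further capacities or costs. This gives a linear bijection between flows that preserves costs, output qualities, the excess and all parameters in Table 1. We may therefore assume that $W\subseteq I\cup L$ and that all in-degrees are at most two.

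Let $V_2$ be the set of nodes of in-degree two, and denote the in-neighbours of $v\in V_2$ by $v'$ and $v''$. A *recipe* is a vector $\theta\in[0,1]^{V_2}$. It defines a random walk against the direction of the arcs. The walk moves from $v\in V_2$ to $v'$ with probability $\theta_v$ and to $v''$ otherwise. It moves from a node of in-degree one to its in-neighbour, and it stops at an input. Let $\pi(u,v)$ be the probability that the walk started at $u$ visits $v$.

A recipe and output volumes $d\in\mathbb R^J_{\ge0}$ determine a flow and its qualities, with
$$y_v=\sum_{j\in J}d_j\pi(j,v),\qquad p_v=\sum_{i\in I}\pi(v,i)\lambda_i.$$
Every flow arises in this way, by taking $\theta_v=y_{(v',v)}/y_v$ wherever $y_v>0$. In the notation of [4], $\pi(v,i)=q^I_{iv}$ and $d_j\pi(j,v)=q^J_{jv}y_v$. The excess is the size of the set
$$B=\{v\in V_2:\ y_v>0,\ 0<\theta_v<1\}.$$

For $v\in V_2$ and a function $f$ on $V$, put
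$$\Delta_vf=f(v')-f(v''),\qquad s_v=\theta_v(1-\theta_v),\qquad t_v=\min\{\theta_v,1-\theta_v\}\le2s_v.$$
Write $p_k$ for the function $v\mapsto p_{vk}$, and let $g_w=\pi(\cdot,w)$. The walk visits no node twice, so flows and qualities are affine in each single coordinate of $\theta$. Conditioning on a visit to $v$ shows that adding $\xi$ to $\theta_v$ changes
$$p_{jk}\ \text{ by }\ \xi\,\pi(j,v)\,\Delta_vp_k,\qquad\qquad y_w\ \text{ by }\ \xi\,y_v\,\Delta_vg_w.\tag{2}$$

### 4.2 Sensitivity to a single pool

Fix a recipe and output volumes. A function $f$ from $V$ to a convex set is *averaging* if, for each $v\in L\cup J$, the value $f(v)$ is the expectation of $f$ after one step of the walk from $v$. Write $[x]$ for the unit mass at $x$, and define the measures
$$\nu_0=\sum_{i\in I}y_i[f(i)],\qquad\nu_1=\sum_{j\in J}y_j[f(j)],\qquad\alpha_v=\theta_v[f(v')]+(1-\theta_v)[f(v'')].$$

**Lemma 1.** *Let $f$ be averaging and let $\varphi$ be convex. Let $\kappa(x,z)$ be symmetric and convex in each argument, and put $\langle\nu,\nu'\rangle=\iint\kappa\,d\nu\,d\nu'$. Then*
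$$\sum_{v\in V_2}y_v\Big(\int\varphi\,d\alpha_v-\varphi(f(v))\Big)=\int\varphi\,d\nu_0-\int\varphi\,d\nu_1,\tag{3}$$
$$\sum_{v\in V_2}y_v^2\Big(\langle\alpha_v,\alpha_v\rangle-\kappa(f(v),f(v))\Big)\le\langle\nu_0,\nu_0\rangle-\langle\nu_1,\nu_1\rangle.\tag{4}$$

*Proof.* Declare the inputs processed, and process the other nodes in topological order. Maintain a measure $\nu$ with mass $y_a$ at $f(u)$ for every arc $a=(u,v)$ from a processed to an unprocessed node, and with mass $y_j$ at $f(j)$ for every processed output. This measure starts as $\nu_0$ and ends as $\nu_1$.

Processing a node of in-degree one does not change $\nu$. Processing $v\in V_2$ changes it from $\rho+y_v\alpha_v$ to $\rho+y_v[f(v)]$, for some nonnegative measure $\rho$. This gives (3). In the same step $\langle\nu,\nu\rangle$ decreases by
$$2y_v\big(\langle\rho,\alpha_v\rangle-\langle\rho,[f(v)]\rangle\big)+y_v^2\big(\langle\alpha_v,\alpha_v\rangle-\kappa(f(v),f(v))\big).$$
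Since $f(v)$ is the mean of $\alpha_v$, the first term is nonnegative by Jensen's inequality. Summing gives (4). □

**Lemma 2.** *For all $j\in J$ and $k\in K$,*
$$\sum_{v\in V_2}t_v\,\pi(j,v)\,(\Delta_vp_k)^2\le1,\qquad\sum_{v\in V_2}t_v\,\pi(j,v)^2\,\|\Delta_vp\|_\infty\le1.$$

*Proof.* Give output $j$ volume one and the other outputs volume zero, so that $y_v=\pi(j,v)$. Apply (3) with $f=p_k$ and $\varphi(x)=x^2$. It shows that $\sum_vs_v\pi(j,v)(\Delta_vp_k)^2$ is the variance of a distribution on $[0,1]$, which is at most $1/4$. Next apply (4) with $f=p$ and $\kappa(x,z)=\|x-z\|_\infty$. It gives $\sum_v2s_v\pi(j,v)^2\|\Delta_vp\|_\infty\le1$. Both claims follow from $t_v\le2s_v$. □

A capacity may be much smaller than $T$, so for capacities we need a bound relative to the load.

**Lemma 3.** *For every $w\in I\cup L$ with $y_w>0$,*
$$\sum_{v\in V_2}\big(t_vy_v|\Delta_vg_w|\big)^{3/2}\le6\,y_w^{3/2}\ln(T/y_w).$$

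*Proof.* Put $Y=y_w$ and $H=\ln(T/Y)$. Only nodes $v\ne w$ that are reachable from $w$ contribute to the sum. Delete the arcs entering $w$ and regard $w$ as an input. This changes neither $g_w$, nor $y_w$, nor $y_v$ for any such $v$. Now $f=g_w$ is averaging, $\nu_0=Y[1]+(T-Y)[0]$, and $\nu_1$ has total mass $T$ and first moment $Y$.

Take
$$\varphi(x)=x\ln x,\qquad\kappa(x,z)=2z\varphi(x)+2x\varphi(z)-\min\{x,z\}^2,$$
with $\varphi(0)=0$. For $z>0$, the second derivative of $\kappa(\cdot,z)$ is $2z/x-2$ on $(0,z)$ and $2z/x$ for $x>z$, and the first derivative jumps upwards at $z$. Also $\kappa(\cdot,0)=0$. Hence $\kappa$ is convex in each argument.

Let $X_v$ and $Z_v$ be the bracketed expressions in (3) and (4). We have $\int\varphi\,d\nu_0=0$, and $\int\varphi\,d\nu_1\ge-YH$ by Jensen's inequality. Further, $\langle\nu_0,\nu_0\rangle=-Y^2$, and $\langle\nu_1,\nu_1\rangle\ge-4Y^2H-Y^2$ because $\min\{x,z\}^2\le xz$. Therefore
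$$\sum_vy_vX_v\le YH,\qquad\sum_vy_v^2Z_v\le4Y^2H.\tag{5}$$

Let $a\le b$ be the values of $f$ at the two in-neighbours of $v$. If $b=0$ then $X_v=Z_v=0$. Otherwise $\varphi''\ge1/b$ on $(0,b]$, so
$$X_v\ge\frac{s_v(b-a)^2}{2b}.$$
Using $f(v)\ge s_vb$ and $s_v\le 1$, we obtain
$$Z_v=4f(v)X_v+2s_va(b-a)\ge2s_v^2(b-a)^2+2s_v^2a(b-a)=2s_v^2b(b-a).$$
Thus $(y_vX_v)(y_v^2Z_v)\ge(s_vy_v|\Delta_vf|)^3$. By (5) and the Cauchy–Schwarz inequality, $\sum_v(s_vy_v|\Delta_vf|)^{3/2}\le2Y^{3/2}H$. Finally, $t_v\le2s_v$ and $2^{5/2}<6$. □

These estimates yield a node that has little effect on all constraints at once. Let $\mathcal E=(J\times K)\cup W$, a set of size $M$. Given $S\subseteq W$, define
$$z_e(v)=\begin{cases}t_v\,\pi(j,v)\,\Delta_vp_k&\text{if }e=(j,k),\\ t_v\,y_v\,\Delta_vg_w/C_w&\text{if }e=w\in S,\\0&\text{if }e\in W\setminus S.\end{cases}$$

**Lemma 4.** *Let $m=|J|+|S|$ and $N=|B|$. Suppose that $N\ge2\Lambda m$ and that $C_w/2\le y_w\le3C_w/2$ for all $w\in S$. Then for every probability vector $\omega$ on $\mathcal E$ there is a node $v\in B$ with*
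$$\max_{e}z_e(v)^2\le\frac{2\Lambda m}N,\qquad\sum_{e}\omega_ez_e(v)^2\le\frac{(2\Lambda)^{4/3}}N\Big(\frac mN\Big)^{1/3}.$$

*Proof.* For $e=(j,k)$ put
$$a_e(v)=t_v\pi(j,v)(\Delta_vp_k)^2,\qquad b_e(v)=b_j(v)=t_v\pi(j,v)^2\|\Delta_vp\|_\infty.$$
For $e\in W$ put $a_e(v)=b_e(v)=|z_e(v)|^{3/2}$. In both cases $|z_e|^3\le a_eb_e$, and $z_e^2\le b_e$ whenever $b_e\le1$. By Lemmas 2 and 3, and since $6(3/2)^{3/2}<12$, each of the functions $a_e$ and $b_e$ has sum at most $\Lambda$ over $B$. By averaging, some $v\in B$ satisfies
$$\frac1m\Big(\sum_{j\in J}b_j(v)+\sum_{w\in S}b_w(v)\Big)+\sum_e\omega_e\frac{2a_e(v)+b_e(v)}3\le\frac{2\Lambda}N.$$
At this node $b_e\le2\Lambda m/N\le1$ for every $e$, which proves the first claim. The arithmetic–geometric mean inequality gives
$$z_e^2\le b_e^{1/3}\cdot a_e^{2/3}b_e^{1/3}\le\Big(\frac{2\Lambda m}N\Big)^{1/3}\,\frac{2a_e+b_e}3.$$
Summing with the weights $\omega_e$ proves the second claim. □

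### 4.3 Rounding

**Theorem 5.** *Let $G$ be acyclic, let $y$ be a flow that satisfies all capacities, and let $\varepsilon,\delta\in(0,1/2]$. There is a random flow $y'$ with $\mathbb E\,y'=y$ that has the output volumes of $y$ and uses only arcs used by $y$. With probability at least $1-\delta$, it has all of the following properties, where $p$ and $p'$ are the qualities of $y$ and $y'$.*

1. *$|p'_{jk}-p_{jk}|\le\varepsilon$ for all $k\in K$ and all $j\in J$ with $y_j>0$.*
2. *$y'_w\le(1+\varepsilon)C_w$ for every node and arc $w$.*
3. *$\sigma(y')\le R\,\big(|J|+h(y')\big)$.*

*In particular, if only outputs have finite capacities, the third property reads $\sigma(y')\le10^9|J|\ln^3(2|J||K|/\delta)/\varepsilon^6$.*

*Proof.* We start from a recipe for $y$ and change one coordinate at a time, keeping the output volumes fixed. Within the proof, $y$ and $p$ refer to the current recipe and $p^0$ to the initial one.

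Let $S$ be the set of those $w\in W$ for which $y_w=C_w$ has held at some time so far. We will maintain $y_w<C_w$ on $W\setminus S$. Define the errors
$$E_{(j,k)}=p_{jk}-p^0_{jk},\qquad E_w=\frac{y_w}{C_w}-1\ \ (w\in S),\qquad E_w=0\ \ (w\in W\setminus S).$$
All errors are initially zero, and $E_w$ is still zero when $w$ joins $S$. Let $m$ and $N$ be as in Lemma 4, and put
$$\tau=\frac{2\ell}\varepsilon,\qquad D=125\Lambda^{4/3}\tau^2,\qquad\Phi=\sum_{e\in\mathcal E}\cosh(\tau E_e).$$
These constants satisfy $2DR^{-1/3}=\ell$.

*The process.* If some $|E_e|>\varepsilon$, stop with *failure*. Otherwise, if $N\le Rm$, stop with *success*. Otherwise Lemma 4 applies, and we choose $v$ according to it with $\omega_e=\cosh(\tau E_e)/\Phi$. Let $\xi\in(0,t_v]$ be the largest number such that replacing $\theta_v$ by either of $\theta_v\pm\xi$ keeps $y_w\le C_w$ for all $w\in W\setminus S$. Make one of these two replacements, each with probability $1/2$, update $S$, and repeat.

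An unused arc never becomes used, so $N$ never increases. Also $m$ never decreases. At least one of the two signs is *productive*, meaning that it decreases $N$ or increases $m$. Indeed, if $\xi=t_v$ then one sign removes $v$ from $B$, and if $\xi<t_v$ then one sign saturates a new capacity.

The number of productive steps is at most the initial excess plus $|W|$, so the process stops almost surely. Let $y'$ be the final flow. The flow is affine in $\theta_v$, so it forms a bounded martingale, and $\mathbb E\,y'$ is the initial flow. In case of success, the three properties hold because all errors are at most $\varepsilon$ in absolute value and hence $|S|\le h(y')$. It remains to bound the probability of failure.

*A supermartingale.* Put
$$\gamma=\min\big\{(m/N)^{1/3},\ 2R^{-1/3}\big\},\qquad\Psi=\Phi\exp(-D\gamma),$$
where $m/0=\infty$. Consider one step, so that $\gamma=(m/N)^{1/3}<R^{-1/3}$ before it. Let $\Phi_+$ be the new value of $\Phi$ for a productive sign, and $\Phi_-$ the value for the other sign.

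By (2), the step changes $E_e$ by $\pm(\xi/t_v)z_e(v)$. Lemma 4 gives $\tau^2z_e(v)^2\le2\Lambda\tau^2/R\le1$. Hence no term of $\Phi$ shrinks by more than a factor $\exp(1)$, and so $\Phi_+\ge\Phi/3$. Since $\cosh u\le1+u^2$ for $|u|\le1$, Lemma 4 also gives
$$\frac{\Phi_++\Phi_-}2\le\Phi\sum_e\omega_e\cosh(\tau z_e(v))\le\Phi\Big(1+\frac{(2\Lambda)^{4/3}\tau^2\gamma}N\Big).\tag{6}$$

Neither sign decreases $\gamma$. As $m\le N$, a productive sign multiplies $m/N$ by at least $1+1/N$, and so increases $\gamma$ by at least $\gamma/(4N)$. Let $x=D\gamma/(4N)$. Then $x\le\ell/(8N)\le1$, so $1-\exp(-x)\ge x/2$. The expected new value of $\Psi$ is therefore at most
$$\exp(-D\gamma)\Big(\frac{\Phi_++\Phi_-}2-\frac{\Phi_+}2\big(1-\exp(-x)\big)\Big)\le\Psi\Big(1+\frac{(2\Lambda)^{4/3}\tau^2\gamma}N-\frac{D\gamma}{48N}\Big)\le\Psi,$$
where we used (6) and $48\cdot2^{4/3}<125$.

Thus $\Psi$ is a nonnegative supermartingale with initial value at most $M$. In case of failure,
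$$\Psi\ge\tfrac12\exp\big(\tau\varepsilon-2DR^{-1/3}\big)=\tfrac12\exp(\ell)=M/\delta.$$
By optional stopping and Markov's inequality, failure has probability at most $\delta$. □

**Corollary 6.** *Let $G$ be acyclic and let $y$ be feasible. Let $c_0$ be the minimum cost of a flow with the output volumes of $y$, ignoring qualities and capacities. There is an $\varepsilon$-feasible flow $y'$ with these volumes such that*
$$\sigma(y')\le R\big(|J|+h(y')\big),\qquad c(y')\le c(y)+2\delta\big(c(y)-c_0\big).$$

*Proof.* In Theorem 5 the random variable $c(y')-c_0$ is nonnegative and has mean $c(y)-c_0$. Conditioned on the three properties, its mean is at most $(c(y)-c_0)/(1-\delta)\le(1+2\delta)(c(y)-c_0)$. □

### 4.4 An approximation scheme

Suppose now that only outputs have finite capacities, as in Haverly's examples [13]. Let $z^*$ be the optimal value, and let $z_0\le z^*$ be the optimal value without quality constraints. Flows of small excess can be searched by dynamic programming, in the manner of the pebbling algorithm for disjoint paths in acyclic graphs [9].

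**Theorem 7.** *Fix $|J|$ and $\varepsilon,\delta\in(0,1/2]$. For acyclic instances in which only outputs have finite capacities, a deterministic algorithm finds a $2\varepsilon$-feasible flow that satisfies the capacities exactly and has cost at most $z^*+2\delta(z^*-z_0)$. Its running time is quasi-polynomial, and polynomial if $|K|$ is also fixed.*

*Proof.* Here $W=\emptyset$ and $\Lambda=1$. Let $r=\lceil R\rceil|J|$ and $Q=\lceil r/\varepsilon\rceil$. Call a recipe *simple* if its coordinates are multiples of $1/Q$ and at most $r$ of them lie strictly between $0$ and $1$.

The feasible pairs $(\theta,d)$ form a compact set, and for fixed $\theta$ the cost is linear in $d$. So there is an optimal solution with $d_j\in\{0,C_j\}$ for all $j$. Apply Corollary 6 to it, noting that $c_0\ge z_0$. The resulting flow has a recipe with at most $r$ fractional coordinates. Round these one at a time to an adjacent multiple of $1/Q$, in a direction that does not increase the cost. By (2), each output quality changes by at most $r/Q\le\varepsilon$ in total. Hence some simple recipe meets the guarantee.

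We try all sets $J'\subseteq J$ of outputs served at full volume. For each, we choose a simple recipe by processing $L\cup J$ in reverse topological order. For $j\in J'$, let $\rho_{jv}$ be the probability that $v$ is the first unprocessed node on the walk from $j$. A *state* consists of the position in the order, the number of fractional coordinates chosen so far, and the nonzero vectors $(\rho_{jv})_{j\in J'}$ together with their nodes $v$.

Processing $v$ passes its vector to its in-neighbours in the chosen proportions. The state and this choice determine the flow, and thus the cost, on the arcs entering $v$. A final state is supported on inputs and determines all output qualities. A cheapest $2\varepsilon$-feasible simple recipe is therefore found by a shortest path computation in the acyclic graph of states.

Only a fractional choice can increase the number of nonzero vectors, and only by one. So there are at most $|J|+r\le2r$ such vectors, and their entries are multiples of $Q^{-r}$ in $[0,1]$. The number of states is $(|A|\,Q^{r|J|})^{O(r)}$, with $r=O(\ln^3(2|K|))$. □

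## 5 Lower bounds

### 5.1 Dependence on the parameters

The first example is the standard Hadamard obstruction to sparse approximation.

**Proposition 8.** *For all $n\ge1$ and $0<\varepsilon\le1/4$ there is an acyclic network with $|J|=n$, $|K|\le\varepsilon^{-2}$ and $W=\emptyset$, and a flow $y$, with the following property. Every flow with the same output volumes and with output qualities within $\varepsilon$ of those of $y$ has at least $n/(16\varepsilon^2)$ blending nodes.*

*Proof.* Let $b$ be a power of two with $1/(8\varepsilon^2)\le b<1/(4\varepsilon^2)$, and let $H$ be a Hadamard matrix of order $b$. Take $n$ disjoint binary in-trees, each with an output as root and $b$ inputs as leaves. The $i$th leaf has qualities $\lambda_{ik}=(1+H_{ki})/2$ and sends $1/b$ units.

Let $u$ be the uniform composition, and let $q$ be a composition that uses at most $b/2$ leaves. Then
$$\|H(q-u)\|_2^2=b\big(\|q\|_2^2-1/b\big)\ge1,$$
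so some quality changes by at least $1/(2\sqrt b)>\varepsilon$. Each tree must therefore use more than $b/2$ leaves, and has at least $b/2$ blending nodes. □

The term $h(y')$ cannot be omitted either. If one output of volume $n$ is fed by $n$ inputs of capacity one, the second property of Theorem 5 forces $\sigma(y')\ge n/(1+\varepsilon)-1$, while $R$ is polylogarithmic in $n$.

### 5.2 Zero tolerance

**Proposition 9.** *For every even $n$ there is an acyclic network with two inputs, two outputs, one quality and $W=\emptyset$, and a flow $y$ with $n$ blending pools, such that every other flow with the same output volumes and qualities costs more than $y$.*

*Proof.* Take paths $i_1u_1\cdots u_nj_1$ and $i_0w_1\cdots w_nj_0$, where $i_1$ has quality $1$ and $i_0$ has quality $0$. Add a rung $(w_k,u_k)$ for odd $k$ and a rung $(u_k,w_k)$ for even $k$. Rungs cost $-1$ and other arcs cost $0$. In $y$, input $i_1$ sends $1/3$, input $i_0$ sends $2/3$, and every rung carries $1/3$. Each rung halves the quality difference between the paths, so the output qualities differ by $2^{-n}$.

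Consider any flow with the same output volumes and qualities. Let $r_k$ be its flow on rung $k$, and $f_k$ its flow on the first path after rung $k$, with $f_0$ the flow leaving $i_1$. Conservation of the quality gives $f_0=1/3=f_n$. Since the output qualities differ, $0<f_k<1$ for all $k$.

At rung $k$, let $a$ be the flow on the receiving path before the rung, and $b$ the flow on the other path after it. Then $a+b+r_k=1$, and the quality difference is multiplied by $\rho_k=a/(a+r_k)$. Using $ab\le(1-r_k)^2/4$, we get
$$\rho_k^2\,\frac{f_k(1-f_k)}{f_{k-1}(1-f_{k-1})}=\frac{ab}{(a+r_k)(b+r_k)}=\frac{ab}{ab+r_k}\le\Big(\frac{1-r_k}{1+r_k}\Big)^2.$$
Multiplying over $k$ gives $2^{-n}\le\prod_k(1-r_k)/(1+r_k)$. The function $\ln((1-r)/(1+r))$ is strictly decreasing and strictly concave on $[0,1)$. If the flow costs no more than $y$, the mean of the $r_k$ is at least $1/3$. Jensen's inequality then forces $r_k=1/3$ for all $k$, so the flow is $y$. □

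The quality tolerance in Theorem 7 is also essential.

**Proposition 10.** *For acyclic instances with two outputs and no other finite capacities, it is NP-hard to decide whether $z^*=z_0$.*

*Proof.* We reduce from satisfiability of formulas in which each clause is all positive or all negative, which is NP-complete [10]. We may assume that both kinds of clause occur. Take an input and an indicator quality for each clause, and a pool for each variable. Join every clause to its variables and every pool to both outputs. The outputs have capacity $1$, the arcs entering them cost $-1$, and other arcs cost $0$, so $z_0=-2$. Output 1 requires the uniform mixture of the positive clauses, and output 2 that of the negative clauses.

A satisfying assignment lets every clause reach its output through a variable that satisfies it, which gives cost $-2$. Conversely, suppose that both outputs are served. No pool feeds both, and every clause reaches its output through one of its variables. Setting to true exactly the variables that feed output 1 satisfies the formula. □

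### 5.3 Directed cycles

The formulations in [4] allow recirculation. We show that Theorems 5 and 7 do not extend to it.

**Lemma 11.** *In any network with one quality, let $(y,p)$ satisfy (1) and let $j$ be an output with $y_j>0$. There is a path of used arcs from an input to $j$ whose nodes all satisfy $p_v\le p_j$, and there is one whose nodes all satisfy $p_v\ge p_j$.*

*Proof.* Let $U$ be the set of nodes from which $j$ can be reached by a path of used arcs whose nodes all satisfy $p_v\le p_j$. Suppose that $U$ contains no input. Then a positive amount of material enters $U$, all of quality greater than $p_j$. The same amount leaves $U$ or is delivered at $j$, all of quality at most $p_j$. This contradicts the sum of (1) over $U$. The second claim is symmetric. □

**Proposition 12.** *Consider networks with directed cycles, two inputs, two outputs, one quality and finite capacities only at the outputs.*

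1. *For every $n\ge2$ there is a flow in such a network whose output volumes and qualities cannot be reproduced, with quality error less than $1/3$, by fewer than $n$ blending pools.*
2. *For $\varepsilon<1/4$, no polynomial algorithm achieves the guarantee of Theorem 7 on these networks unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let the inputs $i_0$ and $i_1$ have qualities $0$ and $1$.

1. Take pools $v_1,\dots,v_n$, with arcs in both directions between consecutive pools, each carrying $n-1$ units. Add the arcs $(i_0,v_1)$, $(v_1,j_0)$, $(i_1,v_n)$ and $(v_n,j_1)$, each carrying one unit. Then (1) holds with $p_{v_k}=\frac13+\frac{k-1}{3(n-1)}$, so the outputs have qualities $1/3$ and $2/3$. In a flow with error less than $1/3$, both output qualities lie strictly between $0$ and $1$. By Lemma 11, each input reaches each output along used arcs. So all arcs are used and every pool blends.

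2. Given a directed graph with distinct nodes $a_0,b_0,a_1,b_1$, it is NP-complete to decide whether there are node-disjoint paths from $a_0$ to $b_0$ and from $a_1$ to $b_1$ [9]. We may assume that every node is reachable from $a_0$ or $a_1$. Regard the nodes as pools, and add the arcs $(i_0,a_0)$, $(i_1,a_1)$, $(b_0,j_0)$ and $(b_1,j_1)$. The last two cost $-1$ and all other arcs cost $0$. The outputs $j_0$ and $j_1$ have capacity $1$ and require quality $0$ and $1$, respectively. If the paths exist, then $z^*=z_0=-2$, so the algorithm must return a flow of cost $-2$. Conversely, a $2\varepsilon$-feasible flow of cost $-2$ within the capacities has $p_{j_0}<1/2<p_{j_1}$, and Lemma 11 provides the two disjoint paths. □

## 6 Conclusion and outlook

### 6.1 Conclusion

In an acyclic network, and up to a tolerance, the number of blending operations needed is nearly linear in the number of outputs and nearly saturated capacities. The pooling problem thus retains an approximate form of the structure of basic solutions. When only outputs have capacities and their number is fixed, this structure leads to an additive approximation scheme for networks of any depth. Exact matching of qualities and cost can force arbitrarily many pools to blend, and so can recirculation, already with two inputs and two outputs.

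### 6.2 Outlook: The exponent of the tolerance

For $W=\emptyset$, the worst-case excess lies between $|J|/\varepsilon^2$ and $|J|/\varepsilon^6$, up to constant and logarithmic factors. We have not determined the correct exponent. We have also not optimized the constant in $R$, which is far too large for practical use. Our process changes one pool at a time, and coordinated changes whose effects cancel are a natural way to seek a better bound.
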